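# A dimension-free $\sqrt N$ barrier for loss landscapes in robust point-set registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust point-set registration estimates a rotation of $\mathbb R^d$ from $N$ pairs of points, only $m$ of which are correct. For uniform data and outliers on the sphere, Orozco Bohorquez, Khoo and Ying proved that a gradient flow of the least unsquared deviation finds the rotation once $m\gtrsim d^2\sqrt N$, up to a logarithm. We ask how small $m$ can be if the loss is chosen freely and every local minimum must be close to the ground truth.

We first prove a lower bound for all $d\ge3$ and every non-constant Lipschitz loss, assumed nondecreasing if $d\le 6$. If $m\le c\sqrt N$ and $N$ exceeds an explicit polynomial in $d$ and the steepness of the loss, then with probability at least $0.9$ some local minimum is far from the ground truth. The constant $c$ depends on neither the loss nor the dimension.

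We then show that this bound is sharp up to a factor $\sqrt{\log d}$. For large $d$, $N\gtrsim d\log^4d$ and $m\le N/2$, we give a loss whose local minima are all close to the ground truth, with probability $1-O(1/d)$, once $m\gtrsim\sqrt{N\log d}+d\log^2d$. If $\log N\lesssim d$ and these conditions hold with $\log N$ in place of $\log d$, reweighted least squares followed by trimming recovers the rotation exactly from every starting point.

## 1 Introduction

We consider the recovery of a rotation from pairs of points, most of which are wrong. The model is that of Orozco Bohorquez, Khoo and Ying [1]. Fix $d\ge3$, a rotation $R_0\in SO(d)$ and an unknown set $\mathcal C\subseteq\{1,\dots,N\}$ of outliers. The points $x_i$ are uniform on $\mathbb S^{d-1}$, and
$$y_i=R_0x_i\quad(i\notin\mathcal C),\qquad y_i\sim\mathrm{Unif}(\mathbb S^{d-1})\quad(i\in\mathcal C),$$
with all draws independent. There are $n=|\mathcal C|$ outliers and $m=N-n$ inliers, so the corruption level is $p=1-m/N$. A loss is a deterministic function $\rho:[0,2]\to\mathbb R$. It may depend on $d$, $N$ and $m$.

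**Problem 1.1.** Minimize $L_\rho(R):=\frac1N\sum_{i=1}^N\rho(\|Rx_i-y_i\|_2)$ over $R\in SO(d)$.

A descent method for this problem can be trusted from any starting point only if every local minimizer is close to $R_0$. We ask how much corruption this property can survive under the best choice of $\rho$.

### 1.1 Previous approaches

The loss $\rho(r)=r$ is the least unsquared deviation (LUD). By [1, Theorem 1.3], its gradient flow reaches $R_0$ in finite time when the initial angle is bounded away from $\pi$ and
$$m\gtrsim\sqrt{Nd^3(d+\log N)}.$$
That paper gives no lower bound for Problem 1.1. A standard first-order argument shows that LUD needs $m\gtrsim\sqrt{Nd}$ for $R_0$ even to be a local minimizer (Appendix A). Compton and Schramm [2] prove the analogous barrier for convex losses in linear regression and overcome it with a non-convex method.

Convex relaxations of robust registration are analyzed in [1, 3, 4]. Reweighted least squares was applied to the problem in [5]. Wu, Khoo and Wang [6] avoid optimizing over rotations. In the Gaussian version of the model, with $\log N\lesssim d\le N$, they identify $m\gtrsim\sqrt{N\log N}$ inliers from the two Gram matrices. So the scale $\sqrt N$ is already known to be reachable by an algorithm. Our question concerns the landscape of Problem 1.1, for which we know of no earlier lower bound valid across losses and no guarantee below $\sqrt{Nd}$.

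We borrow three ideas. Near-maximizers of a Gaussian field have been studied by adding an independent copy of the field [7, 8, 9], and Lemma 3.2 is a version of that argument for one component of the field. The combination of a soft maximum with Lindeberg's method follows [10]. Amplifying a weak linear statistic by a nonlinear iteration is familiar from the hidden clique problem [11].

### 1.2 Our contributions

- We prove that, for large $N$, no loss in a broad class avoids spurious local minima with fewer than $c\sqrt N$ inliers. For one fixed loss and dimension, a central limit theorem gives such a statement with some constant. The content of our result is that a single constant works for all of them.
- We construct a loss that comes within a factor $\sqrt{\log d}$ of this bound in large dimension. Hence the polynomial dependence on $d$ of the coefficient of $\sqrt N$ in [1] can be removed by changing the loss, while the factor $\sqrt N$ cannot.

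### 1.3 Summary of results

The letters $c,C$ denote positive universal constants that may change between occurrences. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The *steepness* of a non-constant Lipschitz loss is
$$\Lambda:=\frac{\mathrm{Lip}(\rho)}{\sqrt{\operatorname{Var}\rho(\|x-y\|_2)}}\ge1,\qquad x,y\sim\mathrm{Unif}(\mathbb S^{d-1})\text{ independent}.$$

**Theorem 1.1 (Spurious minima below $\sqrt N$ inliers).** There are universal constants $c_0,C_0>0$ with the following property. Let $\rho$ be non-constant and Lipschitz, and nondecreasing if $d\le6$. Suppose that
$$m\le c_0\sqrt N,\qquad N\ge C_0(d\Lambda)^{16}.$$
Then, with probability at least $0.9$, $L_\rho$ has a local minimizer $\hat R$ on $SO(d)$ with
$$\|\hat R-R_0\|_F\ge c\sqrt d,\qquad|\operatorname{Tr}(R_0^\top\hat R)|\le C\sqrt d .$$
Every continuous path from $\hat R$ to $R_0$ contains a point of strictly larger cost.

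For large $d$, the trace bound says that $\hat R$ is almost orthogonal to $R_0$. For the converse, define the increasing $C^1$ loss
$$\rho_\tau(r):=\frac{r^2}2-\frac1{2\tau}\Big(1-\tau-\frac{r^2}2\Big)_+^2 .$$
It agrees with least squares until the correlation $y_i^\top Rx_i$ exceeds $\tau$. Beyond that point, the weight of a pair is proportional to its correlation.

**Theorem 1.2 (A loss with no distant local minima).** There are universal constants $C_1,C_2$ with the following property. Suppose that
$$C_1\Big(\sqrt{\tfrac{\log d}{d}}+\sqrt{\tfrac dN}\,\log^2d\Big)\le\tau\le\frac1{100},\qquad C_2\,\tau\sqrt{Nd}\le m\le\frac N2.\tag{1.1}$$
Then, with probability at least $1-C/d$, every local minimizer $R$ of $L_{\rho_\tau}$ on $SO(d)$ satisfies
$$\frac{\|R-R_0\|_F}{\sqrt d}\le C\,\frac{\tau\sqrt{Nd}}m .$$

With the smallest admissible $\tau$, the requirement on $m$ is $m\ge C(\sqrt{N\log d}+d\log^2d)$. Once $N\ge d^2\log^3d$, we may take $\tau=2C_1\sqrt{\log d/d}$, so the loss depends on $d$ alone. Thus, for fixed large $d$ and $N\to\infty$, the corruption level tolerated by the best fixed Lipschitz loss lies between
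$$1-C\sqrt{\frac{\log d}N}\qquad\text{and}\qquad1-\frac{c}{\sqrt N}.$$

The minimizers in Theorem 1.2 need not equal $R_0$. To recover $R_0$ exactly we use steps of the form
$$R^+\in\arg\min_{Q\in SO(d)}\sum_iw_i\|Qx_i-y_i\|_2^2,$$
each of which takes one singular value decomposition. A *reweighted step* uses the weights $w_i=\max\{1,y_i^\top Rx_i/\tau\}$ of $\rho_\tau$. A *trimmed step* uses $w_i=\mathbf 1\{y_i^\top Rx_i\ge1/2\}$.

**Theorem 1.3 (Exact recovery from every starting point).** Suppose that (1.1) holds with $\log N$ in place of $\log d$. With probability at least $1-C/N$, the following holds simultaneously for all initial rotations: $\lceil C\log N\rceil$ reweighted steps followed by $\lceil C\log d\rceil$ trimmed steps end at $R_0$.

By rotation invariance we take $R_0=I$ from now on. We write $t_i(R):=y_i^\top Rx_i=1-\frac12\|Rx_i-y_i\|_2^2$.

### 1.4 Organization

Section 2 collects standard tools. Sections 3, 4 and 5 prove Theorems 1.1, 1.3 and 1.2, respectively. Section 6 lists what remains open.

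## 2 Preliminaries

### 2.1 Concentration inequalities

Besides the inequalities of Hoeffding, Bernstein, Dudley and Sudakov–Fernique [12], we use the following facts.

**(P1)** [13, 14] Let $F$ be $1$-Lipschitz for the Euclidean norm. Its argument may be a family of independent uniform points of $\mathbb S^{d-1}$, a family of independent $\mathcal N(0,I/d)$ vectors, or a Haar matrix in one component of $O(d)$. Then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-cdt^2}$.

**(P2)** [12] If $n\ge Cd$, then $\frac n{2d}I\preceq\sum_{i\in\mathcal C}x_ix_i^\top\preceq\frac{2n}dI$ with probability $1-2e^{-cn}$. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability $1-2e^{-t^2/2}$.

**(P3)** For fixed $\xi\in\mathbb R^{\mathcal C}$, Bernstein's inequality on a $1/4$-net of the sphere gives, with probability $1-2e^{-d}$,
$$\Big\|\sum_{i\in\mathcal C}\xi_iy_ix_i^\top\Big\|_2\le C\big(\|\xi\|_2/\sqrt d+\|\xi\|_\infty\big).$$

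**(P4)** (Talagrand's comparison inequality [12].) Let $Y$ be a centered process and $Z$ a centered Gaussian process. If $\|Y_s-Y_t\|_{\psi_2}\le K\|Z_s-Z_t\|_{L^2}$ for all $s,t$, then $\mathbb E\sup Y\le CK\,\mathbb E\sup Z$.

**(P5)** [15, Proposition 2.1] Let $\mathcal F$ be a VC-subgraph class of dimension $V$ with $|f|\le U$ and $\mathbb Ef^2\le\varsigma^2\le U^2$. For $n$ independent samples $X_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i(f(X_i)-\mathbb Ef)\Big|\le C\Big(\varsigma\sqrt{nV\log(CU/\varsigma)}+VU\log(CU/\varsigma)\Big).$$

### 2.2 The group $SO(d)$

For Haar $Q$ in either component of $O(d)$, $\mathbb E(\operatorname{Tr}Q^j)^2$ is bounded by a constant depending only on $j$ [16]. On $SO(d)$ we also have $\mathbb E\operatorname{Tr}Q^j=0$ for odd $j<d$. Indeed, each monomial in this trace uses some row an odd number of times and misses another row, and we may negate both rows.

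The next lemma is classical.

**Lemma 2.1.** Let $A$ be symmetric with $\langle A,S^2\rangle\le0$ for every skew-symmetric $S$. Then $\langle A,U-I\rangle\le0$ for all $U\in SO(d)$. In particular, every local maximizer of a linear function on $SO(d)$ is global.

*Proof.* We may take $A=\operatorname{diag}(\alpha_1\ge\dots\ge\alpha_d)$. The hypothesis gives $\alpha_{d-1}\ge|\alpha_d|$. Negating the last row of $U$ gives an orthogonal matrix with eigenvalue $-1$, hence with trace at most $d-2$. Therefore $1-U_{dd}\le\sum_{j<d}(1-U_{jj})$, and so $\sum_j\alpha_j(1-U_{jj})\ge0$. At a local maximizer $R$ of $\langle M,\cdot\rangle$, the first- and second-order conditions say that $A=R^\top M$ satisfies the hypothesis. ∎

### 2.3 Spherical harmonics

We refer to [17]. Let $P_k$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $P_k(1)=1$, and let $D_k\ge\binom{k+d-2}k$ be the dimension of the harmonics of degree $k$. For unit vectors $z,z'$ and uniform $y$,
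$$\mathbb E\,P_j(y^\top z)P_k(y^\top z')=\mathbf 1\{j=k\}\,P_k(z^\top z')/D_k.\tag{2.1}$$
The trace of $R$ acting on these harmonics is $\chi_k(R)=D_k\,\mathbb E P_k(x^\top Rx)$. Decomposing homogeneous polynomials into harmonics gives Molien's formula
$$\sum_{k\ge0}\chi_k(R)z^k=\frac{1-z^2}{\det(I-zR)},\qquad|z|<1.\tag{2.2}$$

For $k\ge1$ and $|t|\le 1$,
$$\tfrac14(1-t^2)\le1-P_k(t)\le k^2(1-t).\tag{2.3}$$
The upper bound is Markov's polynomial inequality, since $|P_k|\le1$. For the lower bound, Laplace's formula reads $P_k(t)=\mathbb E(t+\mathrm i\xi\sqrt{1-t^2})^k$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. It gives $|P_k(t)|\le(t^2+\frac{1-t^2}{d-1})^{1/2}\le1-\frac14(1-t^2)$.

## 3 Proof of Theorem 1.1: Regime where spurious minima are unavoidable

After an affine change of the loss, minimizing $L_\rho$ means maximizing $\Psi(R)=\sum_i\psi(t_i(R))$, where $\psi(x^\top y)$ has mean $0$ and variance $1$. The function $z\mapsto\psi(y^\top z)$ is $\Lambda$-Lipschitz on the sphere, and $|\psi|\le2\Lambda$. If $\rho$ is nondecreasing, so is $\psi$. Expand
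$$\psi=\sum_{k\ge1}a_k\sqrt{D_k}\,P_k,\qquad v:=\max_k\frac{|a_k|}k .$$
We have $\sum a_k^2=1$, and the Dirichlet energy gives $\sum k(k+d-2)a_k^2\le\Lambda^2$. Hence $\frac34\le\sum_{k\le2\Lambda}a_k^2\le8\Lambda^3v^2$, so
$$v\ge\tfrac14\Lambda^{-3/2}.\tag{3.1}$$

The proof rests on the fact that the same number $v$ controls both signal and noise. On an open set $\mathcal U$ far from $I$, an inlier contributes $O(v)$ in expectation. The outliers make the maximum inside $\mathcal U$ exceed the maximum on its boundary by at least $cv\sqrt N$.

Let $\operatorname{gap}(R)$ be the least distance between two eigenvalues of $R$, counted with multiplicity. For constants $J,d_0,\gamma$ chosen below, put
$$\mathcal U:=\begin{cases}\{R\in SO(d):|\operatorname{Tr}R^j|<\sqrt d\ \text{ for }1\le j\le J\},&d\ge d_0,\\ \{R\in SO(d):\operatorname{gap}(R)>\gamma\},&d<d_0.\end{cases}$$

### 3.1 The inliers in expectation

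**Lemma 3.1.** There is a universal $J$ such that, for every sufficiently large $d_0$ and every $\gamma>0$,
$$|\mathbb E\psi(x^\top Rx)|\le Bv\qquad\text{for all }R\in\overline{\mathcal U},$$
where $B$ depends only on $d_0$ and $\gamma$.

*Proof.* The Poisson means $\sum r^ka_k\sqrt{D_k}P_k$ converge uniformly to $\psi$ as $r\uparrow1$. Hence
$$|\mathbb E\psi(x^\top Rx)|\le v\sum_{k\ge1}\frac{k|\chi_k(R)|}{\sqrt{D_k}}.\tag{3.2}$$
Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $R$.

*Case $d\ge d_0$.* We claim that, for $|z|=r<1$,
$$|\det(I-zR)|^{-1}\le e^{r\sqrt d}(1-r^2)^{-d/16}.\tag{3.3}$$
Write $z=r\omega$ with $|\omega|=1$. If $J\ge256$ and $d_0$ is large, then
$$\sum_{l=1}^d\Big|\frac1{256}\sum_{j=0}^{255}(\omega\zeta_l)^j\Big|^2\le\frac d{256}+\sqrt d\le\frac d{128}.$$
An eigenvalue with $|1-\omega\zeta_l|\le1/256$ contributes at least $1/4$, so there are at most $d/32$ of these. Each has $|1-z\zeta_l|\ge1-r$. For $r\ge1/4$, the others have $|1-z\zeta_l|\ge\sqrt r\,|1-\omega\zeta_l|\ge1/512$. The left side of (3.3) is thus at most $512^d(1-r)^{-d/32}$. This proves (3.3) for $r$ above a universal $r_0<1$.

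For $r\le r_0$, taking $J$ and $d_0$ large gives
$$-\log|\det(I-zR)|=\operatorname{Re}\sum_{j\ge1}\frac{z^j\operatorname{Tr}R^j}j\le r\sqrt d+dr^2\,\frac{d^{-1/2}+r_0^{J-1}}{1-r_0}\le r\sqrt d+\frac{dr^2}{16}.$$
This completes the proof of (3.3).

Since $r\sqrt d\le4+dr^2/16$, the right side of (3.3) is at most $e^4(1-r^2)^{-d/8}$. By (2.2) and Parseval's identity,
$$\sum_k\chi_k^2u^k\le C(1-u)^{-d/4},\qquad 0\le u<1.$$
Apply this at $u(2-u)$ and use $k^4(2-u)^{-k}\le C(1-u)^{-4}$. We obtain
$$\sum_kk^4\chi_k^2u^k\le C(1-u)^{-4-d/2}.$$
Now integrate, using $D_k^{-1}\le(d-2)\int_0^1u^k(1-u)^{d-3}\,du$. This gives $\sum k^4\chi_k^2/D_k\le C$. By Cauchy–Schwarz, the sum in (3.2) is at most $C$.

In the remaining cases, constants may depend on $d_0$ and $\gamma$.

*Case $7\le d<d_0$.* Partial fractions in (2.2) give $|\chi_k(R)|\le2d\gamma^{1-d}$. Since $D_k\ge k^5/120$, the sum in (3.2) is bounded.

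*Case $d\le6$.* Here $\psi$ is nondecreasing. We have $1\mp x^\top Rx=\frac12\|(I\mp R)x\|_2^2$, and at most one singular value of $I\mp R$ is below $\gamma/2$. So the event $|x^\top Rx|>|t|$ confines $x$ to within $C\sqrt{1-|t|}$ of one of two lines. Its probability is at most $C(1-t^2)^{(d-1)/2}$. The same tail bound holds for $x^\top y$. Comparing both $\psi(x^\top Rx)$ and $\psi(x^\top y)$ with $\psi(0)$ gives
$$|\mathbb E\psi(x^\top Rx)|\le C\int_{-1}^1(1-t^2)^{\frac{d-1}2}d\psi(t)=C(d-1)\int_{-1}^1t\,\psi(t)(1-t^2)^{\frac{d-3}2}dt .$$
The last expression is a bounded multiple of $a_1$, and $a_1\le v$. ∎

### 3.2 The outliers in the Gaussian limit

Let $Z_k$ be independent centered Gaussian fields on $SO(d)$ with covariances $\mathbb E_xP_k(x^\top R^\top R'x)$, and let $Z=\sum_k|a_k|Z_k$. By (2.1), $Z$ has the same covariance as $R\mapsto\psi(y^\top Rx)$ for one outlier. In particular $\|Z(R)-Z(R')\|_{L^2}\le\Lambda\|R-R'\|_2$, so $Z$ has a continuous version. For $\theta>0$, define
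$$h:=\theta v,\qquad\mathcal M:=\{R:Z(R)\ge\max Z-h\}.$$
The law of $\mathcal M$ is invariant under left multiplication by rotations. Fix $k$ with $|a_k|=kv$, and let $\tilde Z_k$ be a copy of $Z_k$ independent of all these fields.

**Lemma 3.2.** $\mathbb E\max_{\mathcal M}\tilde Z_k\le\sqrt{2\theta d}$.

*Proof.* By (2.3), $\mathbb E(Z_k(R)-Z_k(R'))^2\le k^2\|R-R'\|_F^2/d$. Comparison with $k\langle G,R\rangle/\sqrt d$, for a standard Gaussian matrix $G$, gives $\mathbb E\max Z_k\le kd$.

For $\varepsilon>0$, the field $Z+\varepsilon kv\tilde Z_k$ has the same law as $Z+(\sqrt{1+\varepsilon^2}-1)kvZ_k$. Therefore
$$\mathbb E\max Z-h+\varepsilon kv\,\mathbb E\max_{\mathcal M}\tilde Z_k\le\mathbb E\max(Z+\varepsilon kv\tilde Z_k)\le\mathbb E\max Z+\tfrac12\varepsilon^2k^2vd .$$
Choose $\varepsilon k=\sqrt{2\theta/d}$. ∎

**Lemma 3.3.** There are universal choices of $d_0,\gamma,\theta$ for which $\mathbb P(\mathcal M\subset\mathcal U)\ge0.99$.

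*Proof.* Let $\delta(R,R')=\min_\pm\|R\mp R'\|_F$ and $U=R^\top R'$, so that $\delta^2=2(d-|\operatorname{Tr}U|)$. We have
$$\mathbb E(x^\top Ux)^2=\frac{(\operatorname{Tr}U)^2+d+\operatorname{Tr}U^2}{d(d+2)}\le1-\frac{\delta^2}{2(d+2)}.$$
By (2.3), whatever the value of $k$,
$$\mathbb E(Z_k(R)-Z_k(R'))^2\ge\frac{\delta(R,R')^2}{8d}.\tag{3.4}$$
Let $Q$ be an independent Haar rotation. Then $Q\mathcal M$ has the law of $\mathcal M$.

*Case $d\ge d_0$.* Take $d_0>J$. For $j\le J$, put $Y_j(R)=|\operatorname{Tr}(QR)^j|$. Its mean does not depend on $R$. For either sign,
$$|Y_j(R)-Y_j(R')|\le\big|\operatorname{Tr}(QR)^j-\operatorname{Tr}(\pm QR')^j\big|.$$
The difference of traces has mean zero by Section 2.2. As a function of $Q$ it is $j^2\|R\mp R'\|_F$-Lipschitz, as one sees by telescoping its gradient. By (P1),
$$\|Y_j(R)-Y_j(R')\|_{\psi_2}\le Cj^2\delta(R,R')/\sqrt d.$$
Apply (P4) conditionally on $\mathcal M$, then use (3.4) and Lemma 3.2. This gives
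$$\mathbb E\max_{R\in\mathcal M}|\operatorname{Tr}R^j|\le C_J(1+\sqrt{\theta d}).$$
By Markov's inequality, $\mathbb P(\mathcal M\not\subset\mathcal U)\le JC_J(d_0^{-1/2}+\sqrt\theta)$. This is at most $0.01$ for large $d_0$ and small $\theta$. Fix such a $d_0$.

*Case $d<d_0$.* A Haar rotation has distinct eigenvalues almost surely. Choose $\gamma$ so that $\mathbb P(\operatorname{gap}(Q)\le2\gamma)\le0.005$ for all $3\le d<d_0$.

Restricting the maximum in Lemma 3.2 to two points and using (3.4) gives $\mathbb E\operatorname{diam}_\delta\mathcal M\le Cd\sqrt\theta$. For small $\theta$, this diameter is below $\gamma/2$ with probability at least $0.995$. By the Hoffman–Wielandt inequality, $\operatorname{gap}$ is $2$-Lipschitz for $\delta$. For any $R_1\in\mathcal M$ chosen independently of $Q$, the rotation $QR_1$ is Haar. Hence $Q\mathcal M\subset\mathcal U$ with probability at least $0.99$. ∎

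### 3.3 Finite samples

*Proof of Theorem 1.1.* Take $1/N$-nets $\mathcal A\subset\overline{\mathcal U}$ and $\mathcal B\subset\partial\mathcal U$ in operator norm, with at most $e^H$ points in total, where $H=Cd^2\log N$. With $\beta=10H/h$, define
$$F(z)=\frac1\beta\log\sum_{R\in\mathcal A}e^{\beta z(R)}-\frac1\beta\log\sum_{R\in\mathcal B}e^{\beta z(R)} .$$
This is within $h/10$ of $\max_{\mathcal A}z-\max_{\mathcal B}z$. In the estimates below we use $h\ge c\Lambda^{-3/2}$, from (3.1), together with $N\ge C_0(d\Lambda)^{16}$ for a large $C_0$.

By Dudley's inequality,
$$\mathbb E\sup_{\|R-R'\|_2\le1/N}|Z(R)-Z(R')|\le C\Lambda\sqrt H/N\le h/1000.$$
Together with Lemma 3.3, this gives $\mathbb P(F(Z)\ge0.8h)\ge0.98$.

Let $Y(R)=n^{-1/2}\sum_{i\in\mathcal C}\psi(t_i(R))$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ below $0.6$ and $1$ above $0.8$. For $j\le3$, the $j$th derivative of $F$ in a direction $\xi$ is at most $C\beta^{j-1}\|\xi\|_\infty^j$ in absolute value. So the third derivative of $\phi(F/h)$ is at most $CH^2h^{-3}\|\xi\|_\infty^3$.

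Replace the summands of $Y$, one at a time, by independent copies of $Z/\sqrt n$. The first two moments agree. Also $|\psi|\le2\Lambda$ and $\mathbb E\max_{\mathcal A\cup\mathcal B}|Z|^3\le CH^{3/2}$. Taylor's formula gives
$$\big|\mathbb E\phi(F(Y)/h)-\mathbb E\phi(F(Z)/h)\big|\le\frac{CH^2(\Lambda^3+H^{3/2})}{h^3\sqrt n}\le\frac{C\Lambda^{15/2}d^7\log^{7/2}N}{\sqrt N}\le0.01 .$$
Thus $\max_{\mathcal A}Y-\max_{\mathcal B}Y\ge h/2$ with probability at least $0.97$.

By Lemma 3.1 and Hoeffding's inequality, with probability at least $0.99$,
$$\max_{R\in\mathcal A\cup\mathcal B}\frac1{\sqrt n}\Big|\sum_{i\notin\mathcal C}\psi(t_i(R))\Big|\le\frac{Bvm+C\Lambda\sqrt{mH}}{\sqrt n}\le\frac h{10},$$
provided $c_0$ is a small multiple of $\theta/B$. Finally, passing from $\partial\mathcal U$ to $\mathcal B$ changes $\Psi/\sqrt n$ by at most $\Lambda/\sqrt n\le h/10$. Altogether, with probability at least $0.9$,
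$$\max_{\overline{\mathcal U}}\Psi\ge\max_{\partial\mathcal U}\Psi+\frac{h\sqrt n}5 .$$

A maximizer $\hat R$ of $\Psi$ over $\overline{\mathcal U}$ then lies in $\mathcal U$, so it is a local minimizer of $L_\rho$. Every path from $\hat R$ to $I$ crosses $\partial\mathcal U$. For $d\ge d_0$, the two bounds of the theorem follow from $|\operatorname{Tr}\hat R|<\sqrt d$. For $d<d_0$, they follow from $\|\hat R-I\|_F\ge\gamma/2$ and $|\operatorname{Tr}\hat R|\le d$. ∎

## 4 Proof of Theorem 1.3: Exact recovery via reweighted least squares

From now on, let
$$\psi(t)=t+\frac{(t-\tau)_+^2}{2\tau},\qquad w(t)=\psi'(t)=\max\{1,t/\tau\}.$$
Minimizing $L_{\rho_\tau}$ means maximizing $\Psi(R)=\sum_i\psi(t_i(R))$. This function is convex on $\mathbb R^{d\times d}$, with gradient $M(R)=\sum_iw(t_i(R))y_ix_i^\top$. A reweighted step maximizes $\langle M(R),\cdot\rangle$ over $SO(d)$. Put
$$\ell=\log N,\quad\sigma=\sqrt{N/d},\quad\eta=\frac{\tau\sigma d}m,\quad q(R)=\frac{\operatorname{Tr}R}d,\quad W=\sum_{i\in\mathcal C}y_ix_i^\top .$$
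We call $q(R)$ the overlap. In this section we use only $\tau\le1/100$, $n\ge N/2$ and
$$\sqrt{\ell/d}\le\kappa\tau,\qquad\ell^2\le\kappa\tau\sigma,\qquad\eta\le\kappa,\tag{4.1}$$
where $\kappa$ is a sufficiently small universal constant. The constants $c,C$ do not depend on $\kappa$. "With high probability" means with probability at least $1-C/N$.

The main danger is a rotation that gives large weights to many outliers. We show that such a rotation loses more in the linear term $\langle W,R\rangle$ than those weights can return.

### 4.1 Comparison rotations

**Lemma 4.1.** Let $\tau\sqrt d\ge8$, and let $O\in O(d)$ satisfy $|\operatorname{Tr}O|,|\operatorname{Tr}O^2|\le\tau d/2$. For each $s\in[\tau,1]$ there is $Q_s\in SO(d)$, depending only on $O$ and $s$, with
$$q(Q_s)\ge s,\qquad\|Q_s-O\|_F\le Cs\sqrt d .$$

*Proof.* For $s>1/16$, take $Q_s=I$. Otherwise, obtain $Q\in SO(d)$ from $O$ by negating the last column if necessary. Then $\|Q-O\|_F\le2$, $\operatorname{Tr}Q\ge-\tau d$ and $\operatorname{Tr}Q^2\le d/2$. So $S=(Q-Q^\top)/2$ satisfies $d/4\le\|S\|_F^2\le d$. Taylor's formula gives
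$$\operatorname{Tr}(Qe^{-aS})\ge\operatorname{Tr}Q+(a-a^2/2)\|S\|_F^2.$$
Take $Q_s=Qe^{-16sS}$. ∎

By (P1) and Section 2.2, a Haar matrix $O\in O(d)$ satisfies the trace hypothesis with probability $1-Ce^{-c\tau^2d^2}$.

### 4.2 Separating the outliers from their sum

Let $X$ be the $n\times d$ matrix with rows $x_i^\top$, $i\in\mathcal C$.

**Lemma 4.2.** One can construct, independently of the inliers, a matrix $\bar W$ and independent vectors $g_i'\sim\mathcal N(0,I/d)$, $i\in\mathcal C$, such that the family $(g_i')$ is independent of $(X,\bar W)$. In the polar decomposition $\bar W=\Sigma O$, the factor $O$ is Haar on $O(d)$. Let $\tilde\Sigma$ be $\Sigma$ with its eigenvalues below $\tau\sigma$ raised to $\tau\sigma$. With high probability,
$$\|W\|_2,\ \|\bar W\|_2\le C\sigma,\qquad\|W-\bar W\|_2\le\frac{C\sigma}{\sqrt d},\qquad\max_{i\in\mathcal C}\|y_i-g_i'\|_2\le C\kappa\tau,\tag{4.2}$$
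$$\operatorname{Tr}\tilde\Sigma^{-1}\le Cd\ell/\sigma,\qquad\operatorname{Tr}(\tilde\Sigma-\Sigma)\le C\sigma d\tau^2.\tag{4.3}$$

*Proof.* Choose independent radii $r_i$ so that $g_i=r_iy_i\sim\mathcal N(0,I/d)$. Let $G$ have rows $g_i^\top$, and set $\bar W=G^\top X$. With high probability, $\max|r_i-1|\le C\sqrt{\ell/d}$ and $\sum(r_i-1)^2\le CN/d$. The matrix bounds in (4.2) then follow from (P3).

Let $\Pi$ be the projection onto the column space of $X$, and let $G''$ be an independent copy of $G$. Define the $g_i'$ as the rows of $(I-\Pi)G+\Pi G''$. Given $X$, this matrix has the law of $G$ and is independent of $\Pi G$, which determines $\bar W$. Moreover,
$$g_i-g_i'=(G-G'')^\top X(X^\top X)^{-1}x_i .$$
By (P2), $X^\top X\succeq\sigma^2I/4$, so $\|g_i-g_i'\|_2\le C/\sigma$. With (4.1), this proves the last bound in (4.2).

Given $X$, we can write $\bar W=d^{-1/2}G_0(X^\top X)^{1/2}$ with $G_0$ a standard Gaussian $d\times d$ matrix. Left invariance shows that $O$ is Haar. The $(j+1)$th smallest singular value of $G_0$ is at least the least singular value of its first $d-j$ columns. By (P2), this is at least $j/(4\sqrt d)$, except with probability $2e^{-j^2/(32d)}$. So with high probability the $(j+1)$th smallest eigenvalue of $\Sigma$ is at least $\sigma j/(8d)$ for all $\tau d\le j<d$. Summing over $j$ gives (4.3). ∎

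We measure the loss in the linear term by $\lambda=\lambda(R)\in[\tau,C]$, defined through
$$\sigma d(\lambda^2-\tau^2)=\langle\bar W,O-R\rangle=\tfrac12\|\Sigma^{1/2}(R-O)\|_F^2 .$$
By (4.3),
$$\|\tilde\Sigma^{1/2}(R-O)\|_F\le C\lambda\sqrt{\sigma d}.\tag{4.4}$$
Cauchy–Schwarz and (4.3) now give $\|R-O\|_*\le C\lambda d\sqrt\ell$. Hence $|\langle W-\bar W,O-R\rangle|\le C\kappa\sigma d\lambda^2$, and
$$\tfrac34\sigma d\lambda^2-\sigma d\tau^2\le\langle W,O-R\rangle\le2\sigma d\lambda^2.\tag{4.5}$$

### 4.3 Deviation of the correlations from their expectation

Put $e_i(R)=t_i(R)$ for outliers and $e_i(R)=t_i(R)-q(R)$ for inliers. For a real number $e$, write $e^*=|e|\,\mathbf 1\{|e|>\tau/2\}$.

**Lemma 4.3.** With high probability, the following hold for all $R\in SO(d)$.

(a) $\sum_ie_i^*(R)^2\le C\ell^2d\lambda(R)^2\le C\kappa\tau\sigma d\lambda(R)^2$.

(b) The $k$th largest of the numbers $|t_i(R)|$, $i\in\mathcal C$, is at most $C\|R-I\|_F/\sqrt k+\tau/4$. In particular, $\sum_{i\in\mathcal C}e_i^*(R)^2\le C\ell\|R-I\|_F^2$.

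(c) For every $s=2^{-j}\in[\tau,1]$, $\lambda(Q_s)\le Cs$ and $\max_i|e_i(Q_s)|\le\tau/2$.

(d) The inliers with $|e_i(R)|\le1/16$ satisfy $\sum x_ix_i^\top\succeq c(m/d)I$.

*Proof.* (a) Condition on $(X,\bar W)$. Fix a set $K$ of $k$ outliers or $k$ inliers, signs $\epsilon_i$, and a value $\lambda=2^j\tau\le C$. In the two cases, respectively, set
$$B_K=\sum_{i\in K}\epsilon_ig_i'x_i^\top\qquad\text{or}\qquad B_K=\sum_{i\in K}\epsilon_i(x_ix_i^\top-I/d).$$
The summands are independent and centered, so
$$\mathbb E\|\tilde\Sigma^{-1/2}B_K\|_F^2\le\frac kd\operatorname{Tr}\tilde\Sigma^{-1}\le\frac{Ck\ell}\sigma.$$
Let $F=\sup\{\langle B_K,R\rangle:\lambda(R)\le\lambda\}$, omitting values of $\lambda$ for which this set is empty. Since $\mathbb E\langle B_K,O\rangle=0$, (4.4) gives $\mathbb EF\le C\lambda\sqrt{d\ell k}$. Also, $F$ is $2\sqrt k$-Lipschitz in the $k$ random vectors. By (P1), $F\le\mathbb EF+Ck\sqrt{\ell/d}$, except with probability $N^{-5k}$.

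Take a union bound over $K$, the signs and the $O(\ell)$ values of $\lambda$. Then replace $g_i'$ by $y_i$, using (4.2). We obtain, for all $R$ and $K$,
$$\sum_{i\in K}|e_i(R)|\le C\lambda(R)\sqrt{d\ell k}+k\tau/4 .$$
So within either class, the $k$th largest $e_i^*$ is at most $2C\lambda(R)\sqrt{d\ell/k}$. Square, sum over $k$, and use (4.1).

(b) Repeat the argument for the outliers and the sets $\{\|R-I\|_F\le r\}$, with $r=2^j\kappa\tau\le4\sqrt d$. Now $\mathbb EF\le r\sqrt k$.

(c) The first bound follows from Lemma 4.1 and $\|\Sigma\|_2\le C\sigma$. Each $Q_s$ is independent of the inliers and of the $g_i'$. By (P1) and (4.2), $|e_i(Q_s)|\le C\kappa\tau$ for all $i$ and $s$.

(d) For a unit vector $u$, $\mathbb P(|u^\top x|\ge c/\sqrt d)\ge3/4$. These events form a class of VC dimension $O(d)$, and $m\ge d\ell^2/\kappa$. By the Vapnik–Chervonenkis inequality, with high probability each of them contains at least $m/2$ inliers. By (a), at most $C\ell^2d\le m/4$ inliers have $|e_i(R)|>1/16$. ∎

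### 4.4 One reweighted step

For the rest of this section we work on the events of Lemmas 4.2 and 4.3. Let $V(R)=\Psi(R)-\langle W,O\rangle$.

**Lemma 4.4 (Small overlap).** If $q(R)\le1/8$, then
$$\max_{Q\in SO(d)}\langle M(R),Q-R\rangle\ge\tfrac18\big(|V(R)|+m\tau\big).$$

*Proof.* Write $q=q(R)$, $q_-=\max\{-q,0\}$ and $b=\max\{q,\tau\}$. Choose $s=2^{-j}\in[4b,8b)$.

Consider an inlier, with $t=t_i(R)=q+e$ and $t'=t_i(Q_s)$. By Lemma 4.3(c), $t'\ge3.5b$. We claim that
$$w(t)(t'-t)\ge\frac{b^2}\tau+q_--\frac{13(e^*)^2}\tau.\tag{4.6}$$

- If $q\ge0$ and $|e|\le b/2$, then $w(t)\ge b/(2\tau)$ and $t'-t\ge2b$.
- If $q\ge0$ and $|e|>b/2$, then $e^*=|e|$. The left side is at least $-t_+^2/\tau\ge-9e^2/\tau\ge(b^2-13e^2)/\tau$.
- If $q<0$, then $b=\tau$ and $t'-t\ge3\tau+q_--2(e^*)^2/\tau$. The remaining term $(w(t)-1)(t'-t)$ vanishes unless $e>t>\tau$, and it is then at least $-(e^*)^2/\tau$.

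This proves (4.6). For an outlier we have $|t'|\le\tau/2$, so $(w(t)-1)(t'-t)\ge-2(e^*)^2/\tau$.

Sum these bounds and use (4.5) and Lemma 4.3(a, c). With $\lambda=\lambda(R)$,
$$\langle M(R),Q_s-R\rangle\ge\Big(\frac34-C\kappa\Big)\sigma d\lambda^2-C\sigma db^2+m\Big(\frac{b^2}\tau+q_-\Big).$$
Since $\sigma d=\eta m/\tau$, the right side is at least $\Gamma/2$, where $\Gamma:=\sigma d\lambda^2+m(b^2/\tau+q_-)$.

It remains to compare $\Gamma$ with $V$. For an inlier,
$$|\psi(t)|\le|t|+\frac{t_+^2}{2\tau}\le q_-+\frac{3b^2+3(e^*)^2}\tau.$$
For an outlier, $0\le\psi(t)-t\le(e^*)^2/\tau$. With (4.5) and Lemma 4.3(a), these give $|V(R)|\le3\Gamma$. Also $m\tau\le\Gamma$. ∎

**Lemma 4.5 (Large overlap).** Let $q(R)\ge1/8$, and let $R^+$ result from a reweighted step at $R$. Put $\Delta=\|R-I\|_F^2$ and $\Delta^+=\|R^+-I\|_F^2$. Then
$$\Delta^+\le C\eta^2d+C\eta\Delta.$$

*Proof.* Write $w_i=w(t_i(R))$. The inequality $\langle M(R),R^+-I\rangle\ge0$ reads
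$$\frac12\sum_{i\notin\mathcal C}w_i\|(R^+-I)x_i\|_2^2\le\langle W,R^+-I\rangle+\sum_{i\in\mathcal C}(w_i-1)\big(t_i(R^+)-t_i(I)\big).$$
The inliers in Lemma 4.3(d) have $w_i\ge1/(16\tau)$, so the left side is at least $c\sigma\Delta^+/\eta$. The first term on the right is at most $C\sigma\sqrt{d\Delta^+}$.

By Lemma 4.3(b), $|t_i(I)|\le\tau/4$ for outliers. So each term of the last sum is at most $(2e_i^*(R)^2+e_i^*(R^+)^2)/\tau$. By the same lemma, the sum is at most $C\ell(\Delta+\Delta^+)/\tau\le\sigma(\Delta+\Delta^+)$. Therefore $\Delta^+\le C\eta(\sqrt{d\Delta^+}+\Delta+\Delta^+)$, which gives the claim. ∎

*Proof of Theorem 1.3.* For large $C_1,C_2$, the hypotheses imply (4.1). We have $m\tau\ge1$ and $|V|\le N^2$. While $q(R)\le1/8$, convexity of $\Psi$ and Lemma 4.4 give
$$V(R^+)\ge V(R)+\tfrac18(|V(R)|+1).$$
This can last for at most $C\log N$ steps. By Lemma 4.5 and $\Delta\le4d$, all later reweighted iterates have $\Delta\le d/2$, that is, $q\ge3/4$.

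Now take a trimmed step from a rotation with $\Delta\le d/2$. It keeps all the inliers of Lemma 4.3(d). By Lemma 4.3(b), it keeps $k\le C\Delta$ outliers. Comparing the new iterate with $I$ gives
$$c(m/d)\Delta^+\le2k\le 2C\Delta.$$
Hence $\Delta^+\le\Delta/2$. After $O(\log d)$ trimmed steps we have $C\Delta<1$, so $k=0$ and $\Delta^+=0$. The iterates then stay at $I$. ∎

## 5 Proof of Theorem 1.2: No distant local minima

We keep the notation of Section 4.

### 5.1 The case $N\le d^{16}$

Here $\log N\le16\log d$, so (1.1) implies (4.1) for large $C_1,C_2$. Let $R$ be a local maximizer of $\Psi$ on $SO(d)$. By convexity, for all nearby rotations $R'$,
$$\langle M(R),R'-R\rangle\le\Psi(R')-\Psi(R)\le0.$$
By Lemma 2.1, $R$ maximizes $\langle M(R),\cdot\rangle$ globally. Lemma 4.4 then forces $q(R)>1/8$. Lemma 4.5 with $R^+=R$ gives $\|R-I\|_F\le C\eta\sqrt d$.

### 5.2 The case $N>d^{16}$

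Condition (1.1) forces $d$ to be large, and it gives $m\ge\sqrt N\ge d^8$. We first show that the nonlinear part of the outlier term is negligible. Put
$$\varphi(t)=\psi(t)-t,\qquad\Phi(R)=\sum_{i\in\mathcal C}\varphi(t_i(R)),\qquad M_{\rm in}(R)=\sum_{i\notin\mathcal C}w(t_i(R))x_ix_i^\top .$$
The function $\Psi-\Phi$ is convex, with gradient $W+M_{\rm in}(R)$.

*The outliers.* Let $S$ be skew-symmetric with $\|S\|_F=1$. The function $a\mapsto\Phi(Re^{aS})$ has a Lipschitz derivative. Its first derivative, and almost everywhere its second derivative, are sums over the outliers of functions of the form
$$\varphi'(y^\top Rx)\,y^\top RSx\qquad\text{and}\qquad\frac{\mathbf 1\{y^\top Rx>\tau\}}\tau(y^\top RSx)^2+\varphi'(y^\top Rx)\,y^\top RS^2x .$$
These functions have mean zero, because $\mathbb E\Phi$ is constant on $SO(d)$. They are bounded by $2/\tau\le d$. They vanish unless $y^\top Rx>\tau$, which has probability at most $d^{-12}$ by (P1). Each is the indicator of a half-space times a quadratic polynomial in the entries of $yx^\top$, so their VC-subgraph dimension is $O(d^4)$.

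By (P5) with $\varsigma=d^{-5}$, the expected supremum of these sums is at most $C\sqrt Nd^{-3}\log d\le C\sigma/d^2$. So with probability $1-C/d$, both derivatives are at most $\varepsilon:=\sigma/d$ in absolute value, for all $R$ and $S$.

Let $R$ be a local maximizer of $\Psi$, and set $A=R^\top(W+M_{\rm in}(R))$. For small $|a|$, convexity gives
$$\langle A,e^{aS}-I\rangle+\Phi(Re^{aS})-\Phi(R)\le0.$$
To first order, the skew-symmetric part of $A$ has Frobenius norm at most $\varepsilon$. To second order, $\langle A,S^2\rangle\le\varepsilon$. So Lemma 2.1 applies to $\frac12(A+A^\top)+\varepsilon I$. For all $Q\in SO(d)$ it yields
$$\langle W+M_{\rm in}(R),Q-R\rangle\le\varepsilon\|Q-R\|_F+\frac\varepsilon2\|Q-R\|_F^2\le\frac{2\sigma}{\sqrt d}\|Q-R\|_F.\tag{5.1}$$

*The inliers.* Consider the process $\langle M_{\rm in}(R)-\mathbb EM_{\rm in}(R),E\rangle$, indexed by $R\in SO(d)$ and $\|E\|_2\le2$. Its increments have sub-gaussian norm at most $C\sqrt m\,(\|R-R'\|_2+\|E-E'\|_2)/\tau$. By Dudley's inequality, its expected supremum is at most $Cd\sqrt m/\tau$. So with probability $1-C/d$ it is bounded by $m/(\tau d^2)$.

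Let $b=\max\{q(R),\tau\}$. Jensen's inequality gives $\mathbb Ew(x^\top Rx)\ge b/\tau$. Since $w$ is $1/\tau$-Lipschitz and $\operatorname{Var}(x^\top Ex)\le2\|E\|_F^2/d^2$, the covariance of $w(x^\top Rx)$ and $x^\top Ex$ is at most $2\|E\|_F/(\tau d^{3/2})$ in absolute value. Therefore, whenever $\|E\|_2\le 2$ and $\operatorname{Tr}E\ge0$,
$$\langle M_{\rm in}(R),E\rangle\ge\frac m\tau\Big(\frac{b\operatorname{Tr}E}d-\frac{2\|E\|_F}{d^{3/2}}-\frac1{d^2}\Big).\tag{5.2}$$

*Conclusion.* Now let $O$ be the orthogonal polar factor of $W$ itself, which is Haar. With probability $1-C/d$, Lemma 4.1 applies to $O$ and $\|W\|_2\le C\sigma$.

Suppose that a local maximizer $R$ has $q(R)\le1/8$, and take $s=4b$. Since $O$ maximizes $\langle W,\cdot\rangle$ on $O(d)$,
$$\langle W,Q_s-R\rangle\ge\langle W,Q_s-O\rangle\ge-\tfrac12\|W\|_2\|Q_s-O\|_F^2\ge-C\sigma db^2.$$
By (5.2) with $E=Q_s-R$, and since $\sigma d=\eta m/\tau$,
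$$\langle W+M_{\rm in}(R),Q_s-R\rangle\ge\frac m\tau\Big(3b^2-\frac5d-C\eta b^2\Big)\ge m\tau>4\sigma .$$
This contradicts (5.1).

Hence $q(R)>1/8$. Taking $E=uu^\top$ in (5.2), for unit vectors $u$, gives $M_{\rm in}(R)\succeq\frac m{10\tau d}I$. Then (5.1) with $Q=I$ gives
$$\frac m{20\tau d}\|R-I\|_F^2\le C\sigma\sqrt d\,\|R-I\|_F.$$
That is, $\|R-I\|_F\le C\eta\sqrt d$. ∎

## 6 Conclusion

For fixed large $d$ and large $N$, the best fixed Lipschitz loss needs between $c\sqrt N$ and $C\sqrt{N\log d}$ inliers to place all local minima near the ground truth. The lower bound concerns landscapes only. It does not limit other algorithms, since exact inliers can be found by comparing inner products.

Three questions remain open. The first is whether the factor $\sqrt{\log d}$ is necessary. The second is whether Theorem 1.1 holds for $N<C_0(d\Lambda)^{16}$, a range that includes losses that steepen quickly with $N$. The third is whether monotonicity can be dropped for $d\le6$.

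## Appendix A. The first-order obstruction for LUD

Let $m\le N/2$. We check that $I$ is a local minimizer of LUD with probability at most
$$C\big(m/\sqrt{Nd}+1/N+1/d^2\big).$$
The one-sided derivative of $\sum_i\|e^{aS}x_i-y_i\|_2$ at $a=0$ is
$$\sum_{i\notin\mathcal C}\|Sx_i\|_2-\langle\Xi,S\rangle,\qquad\Xi=\sum_{i\in\mathcal C}\frac{y_ix_i^\top-x_iy_i^\top}{2\|x_i-y_i\|_2}.$$
The summands of $\Xi$ are centered and isotropic on the skew-symmetric matrices, with squared norm $(1+x_i^\top y_i)/4$. So $\|\Xi\|_F^2$ has mean $n/4$ and variance at most $C(n+n^2/d^2)$. For $S=\Xi/\|\Xi\|_F$, the inlier sum has conditional mean at most $m/\sqrt d$. The claim follows from the inequalities of Chebyshev and Markov.
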